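# Hidden Scalarizations and the Price of Memory in Pareto Front Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to a multi-objective descent method is an attractive way to sample a Pareto front. No weights have to be chosen, and one hopes that at low temperature the iterates will both leave dominated local optima and spread over every optimal trade-off. We show that these two hopes are incompatible.

We consider arbitrary noisy dynamics that take small steps, use local information and have fading memory. They need not be reversible or driven by a potential. We ask only that a design which is best for every objective not be exponentially unlikely. This forces the stationary law to be, to exponential order, the Gibbs law of one monotone scalarization, the same for all problems. If only gradients are used, the scalarization is a weighted sum.

We then examine two ways out. With a memory of lifetime $T$, a sampler that covers the front can reduce the frequency of dominated designs to $T^{-1/2}$, and the exponent $1/2$ is optimal. A finite population of interacting walkers cannot both cover the front and suppress dominated designs, whatever its size.

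## 1 Notation

| Symbol | Description |
|---|---|
| $\mathcal X$ | Compact convex subset of $\mathbb R^d$ with nonempty interior, $d\ge2$ |
| $G$, $J_G$ | A *problem*, that is, a smooth map $(g_1,\dots,g_k):\mathcal X\to\mathbb R^k$ with $k\ge2$, and its Jacobian |
| $y\preceq y'$ | $y_i\le y_i'$ for all $i$ |
| $\mathbf 1$, $\mathbf u$ | $(1,\dots,1)$ and $(1,-1,\dots,-1)$ in $\mathbb R^k$ |
| $B(x,r)$ | Open ball in $\mathcal X$. Its volume is at least $cr^d$ for $r\le1$ |
| $\chi$ | Smooth cutoff with values in $[0,1]$, equal to 1 on the ball of radius $1/2$ and supported in the unit ball |
| $\chi_{a,r}$ | $x\mapsto\chi((x-a)/r)$ |
| $\varepsilon$ | Temperature |
| negligible | $O(e^{-C/\varepsilon})$ for every $C$ |

Open sets and boundaries are relative to $\mathcal X$. Interior points are interior in $\mathbb R^d$.

## 2 Introduction

With one objective, noise turns local descent into a global method. The Metropolis and Langevin dynamics have stationary density proportional to $e^{-g/\varepsilon}$, which concentrates on the global minimizers of every smooth $g$ [8]. With several objectives, the set of minimizers is replaced by the Pareto set.

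**Definition 1** (Pareto Optimality and Margin)**.** A design $x$ is Pareto optimal if $G(x')\preceq G(x)$ implies $G(x')=G(x)$. Its *margin* is the merit function of [18],
$$\Delta_G(x)=\max_{x'\in\mathcal X}\min_i\big(g_i(x)-g_i(x')\big).$$
Designs of margin zero are weakly Pareto optimal.

The multi-objective counterpart of annealing would be a dynamics whose stationary law concentrates on the Pareto set and covers all of it. The stationary law matters because it determines where the evaluation budget goes. Post-processing can discard bad samples, but it cannot supply designs that the dynamics almost never visits.

Among annealing methods, Serafini [16] proposed several acceptance rules, and Villalobos-Arias et al. [19] proved convergence into the Pareto set for a suitable rule. Dominance-based annealers [2, 17] seek coverage with the help of an archive. The convergence theory of evolutionary methods likewise relies on retaining the best points found [15].

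Among gradient methods, the multi-gradient algorithm MGDA [3] and its stochastic version [12] avoid choosing weights. Liu, Tong and Liu [11] add Brownian noise or repulsion between particles. Ren et al. [14] report that both variants cover the front but keep dominated local optima. Their remedy teleports particles, and its guarantee concerns a mean-field flow whose energy uses a measure on the true front.

Our starting point is the work of Jones, Congedo and Le Maître [9], continued in [10]. They attach a potential to the multi-gradient and observe that bias collapses stochastic MGDA onto part of the front. Their algorithm, Transverse Brownian Motion, reduces the bias by smoothing and adds noise, which is meant both to explore the front and to escape local minima. The main theorem of [9] concerns reachability, a property that a blind random walk also has. Three questions remain:

1. Which local dynamics are globally correct, even in the weakest sense?
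2. How much memory does it take to sample the whole front and nothing else?
3. Can interacting walkers replace that memory?

For the first question, Theorem 3 shows that a dynamics with fading memory which respects common minimizers has potential $U\circ G$, for one monotone function $U$. Every locally Lipschitz monotone $U$ occurs. Collapse onto part of the front is therefore forced on any such method that suppresses dominated designs, and debiasing cannot prevent it. For the second question, Theorem 7 gives the exact exponent in the trade-off between memory and accuracy. For the third, Theorem 8 gives a negative answer.

We know of no earlier necessary conditions of this kind for multi-objective samplers. Potentials of non-reversible dynamics go back to Freidlin and Wentzell [6], who compute them for a given process. We ask which potentials can occur across all problems at once. The last step of Theorem 3 follows the welfarism argument of social choice [1], and its linear case parallels Harsanyi's theorem [7]. In social choice, independence of irrelevant alternatives is an axiom. Here we derive it from locality.

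## 3 Background: Local Samplers and What We Ask of Them

### 3.1 Warm Up: Noisy Multi-Gradient Descent on a Line

The basic example is the Langevin scheme on a cube,
$$x_{t+1}=\operatorname{fold}\big(x_t-hv_t+\sqrt{2h\varepsilon}\,Z_t\big),\qquad 0<h\le\varepsilon. \tag{1}$$
Here $Z_t$ is standard Gaussian, and fold reflects a point back into the cube. For MGDA, $v_t$ is the shortest vector in the convex hull of the gradients.

On $[0,1]$ and in continuous time, the stationary density is proportional to $e^{-\Phi/\varepsilon}$ with $\Phi(x)=\int_0^xv$, the potential proposed in [9]. Let $G$ run along the three segments
$$(0,0)\to(1,1)\to(-1,1)\to(-1,-1).$$
The first leg raises $\Phi$ by 1. On the other two legs one derivative vanishes, so $v=0$. The walker concentrates at $x=0$, although $x=1$ is better in both objectives. We will show that, unless it scalarizes, no choice of drift, noise or short-term memory avoids this kind of failure.

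### 3.2 From One Algorithm to All of Them

A *sampler* has, for each small $\varepsilon$, a standard Borel memory space $\mathcal M$. To each problem $G$ it assigns a Markov kernel $K_G$ for a chain $(x_t,m_t)$ on $\mathcal X\times\mathcal M$, together with an invariant probability $\hat\pi_G$. Dependence on $\varepsilon$ is suppressed, and any noise in the evaluations is part of the kernel. We write $\pi_G$ for the marginal on $\mathcal X$ and put
$$\Phi^\varepsilon_G(x)=-\varepsilon\log\pi_G(B(x,\varepsilon)).$$
A sampler is *local* if it meets two assumptions.

**Assumption 3.1** (Local Information)**.** For all problems $G,H$ and all $\rho>0$, the total variation distance between $K_G(x,m;\cdot)$ and $K_H(x,m;\cdot)$ is negligible, uniformly over $m$ and over those $x$ for which $G=H$ on $B(x,\rho)$.

**Assumption 3.2** (Small Noisy Steps)**.** From $(x,m)$, the law of the next design consists of a density $q$ and possibly an atom at $x$. Uniformly in $m$ and for small $\varepsilon$:

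- For each $G$ there is a $C$ with $q(x')\le C\varepsilon^{-d}e^{-|x'-x|^2/(C\varepsilon^2)}$ for all $x,x'$.
- On each compact set of designs $x$ where $|G|+|J_G|<R$, we have $q\ge c_R\varepsilon^{-d}$ on $B(x,\varepsilon)$. The constant $c_R>0$ does not depend on $G$, although the threshold on $\varepsilon$ may.

We measure memory by its influence on the future, using an inequality of the form familiar from differential privacy [4].

**Definition 2** (Memory Exponent)**.** A sampler has memory exponent $\lambda\ge0$ if, for each $G$ and $\eta>0$,
$$\mathbb P_{x,m}(E)\le e^{(\lambda+\eta)/\varepsilon}\,\mathbb P_{x,m'}(E)+\text{negligible}, \tag{2}$$
uniformly over $x,m,m'$ and events $E$ determined by $(x_t)_{t\ge0}$. It has *fading memory* if $\lambda=0$.

For example, suppose a memory of $o(1/\varepsilon)$ bits is overwritten uniformly at random with probability $1/T$ before each move. Any memory state can then turn into any other before it is used, so (2) holds with $\lambda=\limsup\varepsilon\log T$. Every subexponential lifetime gives fading memory.

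Appendix A verifies locality and fading memory for three families: scheme (1) with noisy gradients and exponential smoothing, a regularized Transverse Brownian Motion, and annealing rules.

**Definition 3** (Correctness)**.** A design $x$ is *visited* if $\Phi_G^\varepsilon(x)\to0$. It is *suppressed at rate* $\theta$ if $\liminf\Phi^\varepsilon_G(x)\ge\theta$. A sampler is

- *unanimous* if, in every problem, a design that uniquely minimizes every objective is visited;
- *complete* if, in every problem, every Pareto optimal design is visited;
- *sound* if for all $R,\Delta>0$ there is a $\theta>0$ such that designs of margin at least $\Delta$ are suppressed at rate $\theta$ in every problem with $|G|+|J_G|<R$.

Unanimity says nothing about trade-offs and does not even require concentration. It follows from completeness, and by Lemma 1 it also follows from soundness. We call a sampler *gradient-only* if $\pi_{G+y}=\pi_G$ for all $y\in\mathbb R^k$.

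## 4 How Locality Constrains the Potential: A Maximum Principle

To take limits for all problems at once, fix a sequence $\varepsilon\to0$ and a free ultrafilter on it. Limits in the lemmas are taken along this ultrafilter. The properties in Definition 3 pass to such limits.

**Lemma 1.** *For a local sampler and any problem $G$:*

*a) $\Phi_G^\varepsilon$ converges uniformly to a potential $\Phi_G$ with minimum 0.*

*b) If $|G|+|J_G|<R$ on the segment $[x,x']$, then $|\Phi_G(x)-\Phi_G(x')|\le L_R|x-x'|$, where $L_R$ does not depend on $G$.*

*c) $\pi_G$ has a density $p_G$, and $-\varepsilon\log p_G\to\Phi_G$ uniformly.*

*Proof.* Take $y,y'$ on the segment with $|y-y'|\le\varepsilon/2$, and take $z\in B(y,\varepsilon)$. The ball of radius $\varepsilon/4$ about the midpoint of $z$ and $y'$ lies in $B(z,\varepsilon)\cap B(y',\varepsilon)$. So the chain moves from $B(y,\varepsilon)$ to $B(y',\varepsilon)$ with probability bounded below in terms of $R$. Chaining these moves and using stationarity gives
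$$|\Phi_G^\varepsilon(x)-\Phi_G^\varepsilon(x')|\le L_R(|x-x'|+\varepsilon).$$
Also $\inf\Phi_G^\varepsilon\to0$, because $O(\varepsilon^{-d})$ balls of radius $\varepsilon$ cover $\mathcal X$. The Arzelà–Ascoli argument gives a) and b).

The chain stays in place with probability bounded away from 1. Stationarity therefore shows that $\pi_G$ has a density, within a constant factor of the $\hat\pi_G$-average of $q$. For each fixed $\rho>0$, Assumption 3.2 yields
$$c\varepsilon^{-d}\pi_G(B(x,\varepsilon))\le p_G(x)\le C\varepsilon^{-d}\pi_G(B(x,\rho))+\text{negligible}.$$
Cover $B(x,\rho)$ by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$, use a), and let $\rho\to0$. □

The next lemma is our main tool. Changing a problem outside a region, however violently, affects the potential inside only through the boundary values and the memory.

**Lemma 2** (Maximum Principle)**.** *Let a local sampler have memory exponent $\lambda$. If $G=H$ on a nonempty open set $\Omega\ne\mathcal X$, then*
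$$\Phi_G-\Phi_H\ \ge\ \min_{\partial\Omega}(\Phi_G-\Phi_H)-\lambda\qquad\text{on }\Omega.$$

*Proof.* Call the minimum $c$. Fix $a\in\Omega$, $\eta>0$ and $0<\rho<\frac14\operatorname{dist}(a,\Omega^c)$. Let $S$ be the set of designs within $2\rho$ of $\Omega^c$, and let $S'\subset S$ consist of those at distance more than $\rho$ from $\Omega^c$. Let $\tau\ge1$ be the first return time to $S$, and let $\nu$ count the visits to $B(a,\rho)$ before $\tau$.

The set $S$ contains a ball. By the chaining in Lemma 1, it is reached from any state within $C/\varepsilon$ steps with probability at least $e^{-C/\varepsilon}$, under either problem. Hence $\mathbb E(\tau-T)_+$ is uniformly negligible for $T=\lceil e^{3C/\varepsilon}\rceil$. Decomposing the stationary chain at its last visit to $S$ gives
$$\pi_G(B(a,\rho))=\int_{S\times\mathcal M}\mathbb E^G_{x,m}[\nu]\,d\hat\pi_G, \tag{3}$$
and likewise for $H$.

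Up to negligible errors we may replace $\nu$ by $\nu_T$, the number of these visits that occur before time $T$. We may also replace $S$ by $S'$, since leaving $S$ from $S\setminus S'$ requires a step longer than $\rho$.

Started in $S'$, the chain takes its first $\tau$ steps from designs $x$ with $B(x,\rho)\subset\Omega$. By Assumption 3.1, the chains for $G$ and $H$ can be coupled up to time $\min(\tau,T)$ with negligible probability of failure. Applying (2) to the events $\{\nu_T\ge j\}$ and summing over $j\le T$ gives
$$\mathbb E^G_{x,m}[\nu_T]\le e^{(\lambda+\eta)/\varepsilon}\,\mathbb E^H_{x,m'}[\nu_T]+\text{negligible}$$
for all $x\in S'$ and all $m,m'$.

Every point of $S'$ is within $2\rho$ of $\partial\Omega$. Lemma 1 gives $p_G\le e^{(C'\rho-c)/\varepsilon}p_H$ on $S'$, with $C'$ independent of $\rho$. Average $m$ and $m'$ over their stationary conditional laws given $x$, and then integrate over $x\in S'$. By (3),
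$$\pi_G(B(a,\rho))\le e^{(\lambda+\eta+C'\rho-c)/\varepsilon}\,\pi_H(B(a,\rho))+\text{negligible}.$$
Apply $-\varepsilon\log$, pass to the limit, and let $\rho,\eta\to0$. □

## 5 Every Unanimous Sampler Is a Scalarization

**Theorem 3.** *Let a local sampler with fading memory be unanimous. Then every sequence $\varepsilon\to0$ has a subsequence, and there is a locally Lipschitz function $U:\mathbb R^k\to\mathbb R$, nondecreasing in each coordinate, such that along this subsequence*
$$\Phi_G^\varepsilon\ \longrightarrow\ U\circ G-\min_{\mathcal X}U\circ G\qquad\text{uniformly, for every problem }G. \tag{4}$$
*If the sampler is gradient-only, then $U(y)=\langle w,y\rangle$ with $w\succeq0$.*

*Conversely, every locally Lipschitz nondecreasing $U$ arises from a unanimous local sampler without memory.*

Neither the subsequence nor $U$ depends on $G$. To prove the theorem, we compare two designs by digging a narrow shaft at each, down to a common level that is best in every objective. Unanimity gives the two bottoms the same potential. We have no control over the sampler inside a shaft, but by Lemma 2 a shaft has the same effect in every problem that contains it.

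The two lemmas below assume the hypotheses of the theorem. The first extends unanimity to ties.

**Lemma 4.** *If an interior point $a$ satisfies $G(a)\preceq G(x)$ for all $x$, then $\Phi_G(a)=0$.*

*Proof.* Put
$$H(x)=G(x)-\delta\,\chi_{a,\delta}(x)\big(1-|x-a|^2/\delta^2\big)\mathbf 1.$$
The point $a$ uniquely minimizes every component of $H$, so $\Phi_H(a)=0$. The $C^1$ norm of $H$ stays bounded as $\delta\to0$, so both potentials are $L$-Lipschitz with $L$ independent of $\delta$. Thus
$$\Phi_G-\Phi_H\ge\Phi_G(a)-2L\delta$$
on the closure of $B(a,\delta)$. By Lemma 2 this also holds outside the ball. Evaluating at a zero of $\Phi_G$ gives $\Phi_G(a)\le2L\delta$. Let $\delta\to0$. □

**Lemma 5** (Independence of Irrelevant Alternatives)**.** *Let $a\ne b$ be interior points. If $G(a)=H(a)$ and $G(b)=H(b)$, then*
$$\Phi_G(a)-\Phi_G(b)=\Phi_H(a)-\Phi_H(b).$$

*Proof.* Choose $z\in\mathbb R^k$ with $z\preceq G$ and $z\preceq H$ everywhere. For small $\delta$, dig a shaft at $a$ by setting
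$$G_1=G+\chi_{a,4\delta}\,\big(G(a)-G\big)+\chi_{a,\delta}\,\big(z-G(a)\big).$$
This problem has four properties:

- It equals $G$ outside $B(a,4\delta)$.
- On $B(a,2\delta)$ it depends on $G$ only through $G(a)$.
- It satisfies $G_1\succeq z=G_1(a)$.
- Outside $B(a,\delta)$ its $C^1$ norm is bounded independently of $\delta$, because $G-G(a)=O(\delta)$ on $B(a,4\delta)$.

Obtain $G_2$ from $G_1$ by digging in the same way at $b$. Define $H_1$ and $H_2$ likewise. Write $\approx$ for equality up to $O(\delta)$.

Consider the shell $\Sigma_a=\{2\delta\le|x-a|\le4\delta\}$. Since $d\ge2$, any two of its points are joined by a polygonal path of length $O(\delta)$ that avoids both $B(a,\delta)$ and $B(b,\delta)$. By Lemma 1 b), the potential of each of our six problems is constant on $\Sigma_a$ up to $O(\delta)$. Write $\Phi(\Sigma_a)$ for any of its values there. The same applies to $\Sigma_b$.

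*Outside the shafts.* Apply Lemma 2 in both directions. It shows that $\Phi_G-\Phi_{G_1}$ is constant up to $O(\delta)$ outside $B(a,4\delta)$. The same holds for $\Phi_{G_1}-\Phi_{G_2}$ outside $B(b,4\delta)$. Therefore
$$\Phi_G(a)-\Phi_G(b)\approx\Phi_{G_2}(\Sigma_a)-\Phi_{G_2}(\Sigma_b), \tag{5}$$
and likewise for $H$.

*Inside the shafts.* We have $G_2=H_2$ on $B(a,2\delta)$. Lemma 2 in both directions, followed by Lemma 4, gives
$$\Phi_{G_2}(\Sigma_a)-\Phi_{H_2}(\Sigma_a)\approx\Phi_{G_2}(a)-\Phi_{H_2}(a)=0.$$
The same holds at $b$. Subtract the two versions of (5) and let $\delta\to0$. □

*Proof of Theorem 3.* For distinct interior points $a,b$, define
$$D(a,y;b,y')=\Phi_G(a)-\Phi_G(b),$$
where $G$ is any problem with $G(a)=y$ and $G(b)=y'$. This is well defined by Lemma 5. Values can be prescribed at three distinct points, so
$$D(a,y;b,y')+D(b,y';c,y'')=D(a,y;c,y'').$$
Lemma 4, applied to a constant problem, gives $D(a,y;b,y)=0$. These two identities let us move either point without changing $D$. Hence $D$ depends only on $(y,y')$, and it equals $U(y)-U(y')$ for $U(y)=D(a,y;b,0)$. Thus $\Phi_G-U\circ G$ is constant on the interior of $\mathcal X$.

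Lemma 1 b), applied to affine problems, shows that $U$ is locally Lipschitz. The identity then extends to all of $\mathcal X$, and $\min\Phi_G=0$ determines the constant. If $y\preceq y'$, then Lemma 4 applied to
$$G(x)=y+(y'-y)\,|x-a|^2/|b-a|^2 \tag{6}$$
gives $U(y)\le U(y')$.

So far $U$ depends on the ultrafilter. For each $y\in\mathbb Q^k$ fix a problem with $G(a)=y$ and $G(b)=0$. Choose a subsequence along which $\Phi_G^\varepsilon(a)-\Phi_G^\varepsilon(b)$ converges for these countably many problems. All free ultrafilters on this subsequence give the same $U$ on $\mathbb Q^k$, and hence everywhere. They therefore give the same $\Phi_G$ for every $G$, and (4) holds as an ordinary limit.

For a gradient-only sampler, $U(y+y')-U(y')=U(y)$. A continuous additive function is linear, and monotonicity gives $w\succeq0$.

For the converse, use the Metropolis chain for $e^{-U\circ G/\varepsilon}$. Proposals are uniform in a Euclidean ball of radius $\varepsilon$ and are rejected outside $\mathcal X$. Inside $\mathcal X$ the acceptance probabilities are bounded below in terms of $R$, so the sampler is local. Laplace's method gives (4), and hence unanimity. □

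### 5.1 Consequences for Exploration

**Corollary 6.** *Consider a local sampler with fading memory.*

*a) If it is sound, then along the subsequence of Theorem 3, $\pi_G$ converges to a single Dirac mass for a dense $G_\delta$ set of problems in $C^\infty$.*

*b) Suppose it is unanimous and gradient-only. If it visits two distinct designs in even one problem with strictly convex objectives, then it visits every design of every problem.*

*c) Suppose it is scheme (1) with $v_t=v(J_G(x_t))$, where $v$ is measurable and locally bounded. It can be unanimous only if $v(J)=J^\top w$ for a fixed $w\succeq0$.*

Part b) applies to the two-quadratic benchmark of [9]. A gradient-only sampler that explores this front, and that suppresses some design in some problem, must make the common optimum of another problem exponentially unlikely along a sequence of temperatures. By part c), this failure occurs for every nonlinear gradient aggregator, including MGDA.

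*Proof of a).* Soundness on problem (6) gives $U(y)<U(y+t\mathbf 1)$ for $t>0$. If $a$ minimizes $U\circ G$, then adding $t|x-a|^2\mathbf 1$ to $G$ makes $a$ the unique minimizer. So problems with a unique minimizer are dense. They form the intersection over $n$ of the open sets on which $\operatorname{argmin}U\circ G$ has diameter less than $1/n$. Now apply (4). □

*Proof of b).* For $w\ne0$, the strictly convex function $\langle w,G\rangle$ has only one minimizer. So $w=0$ along every subsequence provided by the theorem. □

*Proof of c).* Take $G(x)=Jx$. The coordinates are independent folded walks with constant drifts. Fix one coordinate $s\in[0,1]$, and let $v$ and $\kappa$ be the corresponding entries of $v(J)$ and $J^\top w$. By Theorem 3, its stationary density is $e^{-(\kappa s+\text{const}+o(1))/\varepsilon}$. We must show that $\kappa=v$.

By symmetry, assume $v\ge0$. If $v=0$, the stationary law is uniform and $\kappa=0$. If $v>0$, put $f(s)=\cosh(vs/(2\varepsilon))$ and $\alpha=hv^2/(4\varepsilon)$. Since $\operatorname{fold}(s)\le|s|$,
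$$\mathbb E[f(s_{t+1})\mid s_t]\le e^{-\alpha}f(s_t)+\tfrac12(e^{3\alpha}-e^{-\alpha}).$$
The stationary mean of $f$ is therefore bounded in $\varepsilon$, which forces $\kappa>0$.

Let $\phi(s)=\kappa s-(s-\frac12)^2$ and $n=\lceil\varepsilon/h\rceil$. The stationary law reweighted by $e^{\phi/\varepsilon}$ concentrates at $\frac12$. By stationarity, the function $\mathbb E_s\,e^{(\phi(s_n)-\phi(s))/\varepsilon}$ has mean 1 under this reweighted law. This function is bounded, and it equals $e^{nh\kappa(\kappa-v)/\varepsilon}+o(1)$ as $s\to\frac12$ and $\varepsilon\to0$. Since $1\le nh/\varepsilon\le2$, we get $\kappa=v$. □

## 6 Tradeoff: Memory and Accuracy

A lasting memory escapes Theorem 3. The next theorem says exactly how much it buys.

**Theorem 7.** *Let $\Delta>0$.*

*a) There are two problems with the following property. If a complete local sampler with memory exponent $\lambda$ suppresses their designs of margin at least $\Delta$ at rate $\theta$, then $\theta\le\lambda/2$. In particular, no local sampler with fading memory is both sound and complete.*

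*b) For every $\lambda>0$ there is a complete local sampler with memory exponent $\lambda$, using exact values of $G$, that suppresses every design $x$ of every problem at rate*
$$\frac\lambda2\min\big(1,\Delta_G(x)/\Delta\big).$$
*Every weak limit of its stationary laws has support exactly equal to the weak Pareto set.*

For a memory lifetime $T=e^{\lambda/\varepsilon}$, the optimal frequency of designs with margin at least $\Delta$ is thus $T^{-1/2+o(1)}$.

*Proof of a).* Take balls $B(a,r)$ and $B(b,r)$ with disjoint closures in the interior of $\mathcal X$. Put
$$G=2\Delta\chi_{a,r}\mathbf u-\Delta\chi_{b,r}\mathbf 1,\qquad H=2\Delta\chi_{a,r}\mathbf u+\Delta\chi_{b,r}(2\mathbf u-\mathbf 1).$$
These problems agree on $\Omega=B(a,r)$, and both vanish on $\partial\Omega$.

The second component of $G$ is minimal only where $G=G(a)$, so $a$ is Pareto optimal for $G$. Points of $\partial\Omega$ have margin at least $\Delta$, because $G(b)=-\Delta\mathbf 1$.

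For $H$ the roles are reversed. Its first component is nonnegative and vanishes only where $H=0$, so points of $\partial\Omega$ are Pareto optimal. The point $a$ has margin at least $\Delta$, because $H(b)=H(a)-\Delta\mathbf 1$.

Hence $\Phi_G-\Phi_H$ is at least $\theta$ on $\partial\Omega$ and at most $-\theta$ at $a$. Lemma 2 gives $-\theta\ge\theta-\lambda$. □

*Proof of b).* The construction is meant to show sharpness and is not a practical method. Put
$$\theta=\lambda/2,\qquad\zeta=e^{-\theta/\varepsilon},\qquad\rho=1/\log(1/\varepsilon),\qquad\Gamma=\mathcal X\cap\rho\mathbb Z^d.$$
Every design is within $O(\rho)$ of $\Gamma$.

To *travel* to $z$, repeat the following move until $|x-z|<\rho$. With probability $1/4$, go to a uniform point of $B(x,\varepsilon)$. Otherwise go to a uniform point of $B(x',\varepsilon/4)$, where $x'\in[x,z]$ is at distance $3\varepsilon/4$ from $x$. Each move reduces $|x-z|$ by at least $\varepsilon/8$ in expectation, so a trip takes $O(1/\varepsilon)$ moves on average.

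The sampler runs the following program.

1. *Survey.* Travel to each $z\in\Gamma$ in turn. On arrival, store the current value of $G$, rounded to the nearest point $y_z$ of $\rho\mathbb Z^k\cap[-1/\rho,1/\rho]^k$.
2. *Choose.* Call $z$ admissible if $\max_{z'}\min_i(y_z-y_{z'})_i\le\sqrt\rho$. A minimizer of $\langle\mathbf 1,y_z\rangle$ is always admissible. Draw $z_0$ uniformly from $\Gamma$ and travel to a nearest admissible point $z^*$.
3. *Hold.* Run the Metropolis chain at temperature $\varepsilon$ for the energy
$$V(x)=|x-z^*|+(\theta/\Delta)\,\|G(x)-y_{z^*}\|_\infty.$$

Before each move the program may be interrupted. With probability $\zeta$ it restarts. With probability $\zeta^2$ its memory, consisting of the phase, the target and the table, is instead overwritten uniformly at random.

Both kinds of move satisfy Assumptions 3.1 and 3.2, whatever is stored. The memory has $o(1/\varepsilon)$ bits, so the example after Definition 2 gives exponent $2\theta=\lambda$. An invariant law exists by Doeblin's condition.

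Look back from a stationary time. The last interruption was an overwrite with probability at most $\zeta$. Summing over the time of the last restart, the probability that the last interruption was a restart and that phases 1 and 2 are unfinished is at most $\zeta\cdot O(\rho^{-d}/\varepsilon)$. So, except with probability $e^{-(\theta-o(1))/\varepsilon}$, the walker is holding after an uninterrupted survey. In that case $y_z=G(z)+O(\rho)$ for all $z$, and admissibility gives
$$V(x)\ge|x-z^*|+\theta\Delta_G(x)/\Delta-o(1). \tag{7}$$

The hold starts at a point $x_0$ with $V(x_0)=O(\rho)$. The first accepted move has density at most $C\varepsilon^{-d}e^{-(V-V(x_0))/\varepsilon}$. This bound is preserved by later moves, because $e^{-V/\varepsilon}$ is invariant. At every time, the law of the held walker therefore consists of an atom at $x_0$ and a density at most $e^{-(V-o(1))/\varepsilon}$. By (7), $x_0$ has margin $o(1)$, and the claimed suppression holds uniformly in $x$. Weak limits are thus carried by the weak Pareto set.

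Finally, let $x^*$ be weakly Pareto optimal and let $\eta>0$. For small $\varepsilon$, the grid point nearest to $x^*$ is admissible. If $z_0\in B(x^*,\eta)$, then $|z^*-x^*|\le2\eta+o(1)$. By (7), the held walker then lies in $B(x^*,3\eta)$ with probability $1-o(1)$. The draw of $z_0$ is independent of the interruptions, so
$$\liminf\pi_G(B(x^*,3\eta))\ge\operatorname{vol}B(x^*,\eta)/\operatorname{vol}\mathcal X>0.$$
This gives full support and, by Lemma 1, completeness. □

## 7 No Finite Population Is Both Sound and Complete

In a population, each walker can act as a memory for the others. Since any positive memory exponent suffices in Theorem 7, one might expect a few interacting walkers to cover the front over time. We show that they cannot do so soundly.

A *local population* of size $N$ is a sampler on $\mathcal X^N$ with no further memory. It satisfies Assumptions 3.1 and 3.2 in dimension $Nd$, with the conditions on the problem imposed at each of the $N$ walkers. The interaction is otherwise arbitrary and may have long range. Lemma 1 gives a joint potential $\Psi_G$ on $\mathcal X^N$. We apply Definition 3 to the law of a uniformly chosen walker. By Lemma 1 c), its potential is
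$$\Phi_G(x)=\min\{\Psi_G(\mathbf x):\text{some walker of }\mathbf x\text{ is at }x\}.$$

**Theorem 8.** *For every $N$, no local population of size $N$ is both sound and complete.*

We first show that the shape of a potential well does not depend on anything the walkers cannot see from inside it. We then hide information in more places than there are walkers, and count wells. The first step is an energy estimate with a concave test function, in the spirit of Moser [13].

**Lemma 9.** *Let $D$ be a connected component of $\{\Psi_G<\theta\}$. Suppose that, for some $\rho>0$, $G=H$ within distance $\rho$ of every walker of every configuration in $\bar D$. Then $\Psi_G-\Psi_H$ is constant on $\bar D$.*

*Proof.* Suppose instead that $\Psi_G-\Psi_H$ is less than $c$ at $\mathbf a\in D$ and greater than $c$ at $\mathbf b\in D$. In this proof $\pi$ and $p$ refer to the joint laws. Put
$$r=e^{-c/\varepsilon}p_H/p_G,\qquad\psi(t)=t/(1+t),\qquad f=\psi(r).$$
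Then $f\to0$ near $\mathbf a$ and $f\to1$ near $\mathbf b$. For $s,t\ge0$,
$$\psi(t)-\psi(s)+\psi'(t)(s-t)=\frac{(t-s)^2}{(1+t)^2(1+s)}\ge\big(\psi(t)-\psi(s)\big)^2. \tag{8}$$
Let $(X_0,X_1)$ be a stationary transition for $G$. Take $s=r(X_0)$ and $t=r(X_1)$ in (8), multiply by $1_D(X_1)$, and take expectations.

By stationarity, the term $\psi(t)-\psi(s)$ contributes
$$\mathbb E\big[f(X_0)\big(1_D(X_0)-1_D(X_1)\big)\big]\le\mathbb P(X_0\in D,\ X_1\notin D)\le e^{-(\theta-o(1))/\varepsilon}.$$
The last inequality holds because $\Psi_G=\theta$ on $\partial D$ and steps of any fixed length have negligible probability.

With $F=\psi'(r)1_D\in[0,1]$, the remaining term contributes
$$e^{-c/\varepsilon}\big(\pi_HK_GF-\pi_HF\big)=e^{-c/\varepsilon}\,\pi_H(K_G-K_H)F.$$
This is negligible, by Assumption 3.1 near $\bar D$ and by Assumption 3.2 elsewhere. Thus
$$\mathbb E\big[(f(X_1)-f(X_0))^2\,1_D(X_1)\big]\le e^{-(\theta-o(1))/\varepsilon}. \tag{9}$$

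Join $\mathbf a$ to $\mathbf b$ by a polygonal path in $D$. On it, $\Psi_G\le\theta-3\eta$ for some $\eta>0$. Place $O(1/\varepsilon)$ balls of radius $\varepsilon/3$ along the path, with consecutive centers at most $\varepsilon/3$ apart. On the product of two consecutive balls, the law of $(X_0,X_1)$ dominates $e^{-(\theta-2\eta)/\varepsilon}$ times the uniform probability. By (9) and Jensen's inequality, the averages of $f$ over consecutive balls differ by at most $e^{-\eta/(2\varepsilon)}$. The averages over the first and last balls then differ by $o(1)$, a contradiction. □

*Proof of Theorem 8.* Suppose the population is sound and complete.

*The problems.* Choose islands $I_j=B(a_j,r)$, $0\le j\le N$, with disjoint closures in the interior of $\mathcal X$, and choose a unit vector $e$. For a large integer $n$, put $\delta=r/(16n)$ and $x_{j,i}=a_j+4i\delta e$ for $1\le i\le n$. Given subsets $A=(A_1,\dots,A_N)$ of $\{1,\dots,n\}$, define
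$$G_A(x)=\mathbf 1+\sum_{j=0}^N\chi_{a_j,r}(x)\big(\langle e,x-a_j\rangle\mathbf u-\mathbf 1\big)-\delta\sum_{j=1}^N\sum_{i\in A_j}\chi_{x_{j,i},\delta}(x)\,\mathbf 1.$$
The islands are identical except for small dips at the sites listed in $A$. The $C^1$ norm of $G_A$ is bounded independently of $n$ and $A$.

If $i\in A_j$, then $x_{j,i}$ beats $x_{0,i}$ by $\delta$ in every objective. If $i$ lies in no $A_j$, then $x_{0,i}$ is Pareto optimal. To see this, write a value of $G_A$ as $\alpha\mathbf u+\beta\mathbf 1$. It can dominate $G_A(x_{0,i})=4i\delta\mathbf u$ only if $\beta<0$ and $|\alpha-4i\delta|\le-\beta$. But $\beta<0$ occurs only in a dip, where $-\beta\le\delta$ and $|\alpha-4i\delta|\ge3\delta$.

Write $\Psi_A$ for $\Psi_{G_A}$. Designs outside the islands have margin at least 1. By soundness and Lemma 1 there are $\theta,L>0$, independent of $n$ and $A$, such that $\Psi_A$ is $L$-Lipschitz and $\Psi_A\ge2\theta$ whenever a walker is outside the islands.

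*The wells.* A *well* of $\Psi_A$ is a component $D$ of some set $\{\Psi_A<c+\theta\}$ such that $\min_D\Psi_A=c$. Its *floor* is the set where this minimum is attained. If two wells with levels $c\le c'$ meet, the first lies inside the second. This forces $c=c'$, so they coincide. Each well contains a ball of radius $\theta/L$. Hence there are at most $W$ wells, with $W$ independent of $n$ and $A$. Let $S(D)$ be the set of indices $i$ such that some configuration on the floor of $D$ has a walker at $x_{0,i}$.

Let $i$ lie in no $A_j$. By completeness, $i\in S(D)$ for a well $D$ of $\Psi_A$ with level 0. On the connected set $\bar D$ each walker remains in one island, and one walker is in $I_0$. So some island $I_j$ with $j\ge1$ is empty throughout $\bar D$.

Let $A^j$ be $A$ with $A_j$ replaced by the empty set. By Lemma 9, $\Psi_{A^j}-\Psi_A$ is constant on $\bar D$. Thus $D$ is also a well of $\Psi_{A^j}$, with the same floor. Since $\Psi_A=0$ on this floor, soundness gives $S(D)\cap A_j=\emptyset$. We have proved that, for every $A$,
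$$n-\Big|\bigcup_jA_j\Big|\le\sum_{j=1}^N\ \sum_{D\text{ well of }\Psi_{A^j}}|S(D)|\;1\{S(D)\cap A_j=\emptyset\}.$$

*The count.* Let the $A_j$ be independent uniformly random subsets. The left side has mean $n2^{-N}$. The wells of $\Psi_{A^j}$ do not depend on $A_j$, so given $A^j$ each term on the right has mean $|S(D)|2^{-|S(D)|}\le1$. Therefore $n2^{-N}\le NW$, which is false for large $n$. □

## 8 Conclusion

A local sampler with fading memory that respects common minimizers has a potential, as hoped in [9], but the potential is a fixed scalarization. If the sampler also suppresses dominated designs, it generically returns a single trade-off. Sampling exactly the Pareto set requires a memory of exponential lifetime, and a finite population is no substitute.

These results concern stationary laws on the exponential scale, and correctness on all smooth problems. They do not restrict methods intended only for convex problems, permanent archives, restarts with new scalarizations, or algorithms that teleport particles. They explain why globally correct methods need such devices.

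## A Appendix A: Algorithms That Are Local Samplers

Let the observation $o_t$ be $(G(x_t),J_G(x_t))$ plus bounded i.i.d. noise.

**Proposition 10.** *The following are local samplers with fading memory.*

*a) Annealing. Propose a uniform point $x'$ within distance $\varepsilon$. If $x'\in\mathcal X$, accept it with a probability that is a positive continuous function of $G(x)$ and $(G(x')-G(x))/\varepsilon$.*

*b) Directional noise. Set $x_{t+1}=x_t+\varepsilon\xi_t$, where $\xi_t\sim\mathcal N(-v_t,C_t)$ is conditioned on $x_{t+1}\in\mathcal X$ and on $|\xi_t|\le\Lambda$, for a fixed $\Lambda\ge1$. Here $v_t$ and $C_t$ are measurable functions of the last $n=o(1/\varepsilon)$ observations, and $|v_t|+\|C_t\|+\|C_t^{-1}\|$ is bounded in terms of $|o_t|$.*

*c) Langevin schemes. Take $\lceil\varepsilon/h\rceil$ iterations of (1) as one transition, with*
$$v_t=v(o_t,m_t),\qquad m_{t+1}=(1-\gamma)m_t+\gamma\sigma(o_t).$$
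*Here $\sigma$ is continuous with values in a compact ball $\mathcal M$. The function $v$ is continuous, and Hölder in $m$ uniformly for bounded $o$. We require $0<\gamma\le1$ and $h/\gamma\to0$. Without memory, $v$ need only be measurable and locally bounded.*

Family b) contains Transverse Brownian Motion with temperature proportional to the step size, after three modifications: sliding-window averages, an arbitrarily small fixed isotropic noise, and the stated conditioning. We make no claim about the unmodified recursion of [9], whose injected noise is degenerate. In family c), the condition $h/\gamma\to0$ says that smoothing is faster than motion, as in tracking-based debiasing [5]. The proof of c), applied on $[0,1]^{Nd}$ without memory, also shows that interacting Langevin walkers form a local population.

*Proof of a) and b).* On the set of allowed moves, the step density is bounded above and below by constant multiples of $\varepsilon^{-d}$. The constants depend only on the local bound $R$, and both assumptions follow.

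In b), fix the future observation noise and compare two initial windows. Along any path of designs the windows coincide after $n$ steps. The likelihood ratio is therefore at most $C^n=e^{o(1/\varepsilon)}$, which gives (2) with $\lambda=0$. The lower bound on the density lets us move the walker to a fixed ball and then refill the window. This gives Doeblin's condition, and hence an invariant law. □

*Proof of c).* Fix the observation noise. The drift is bounded for each $G$, so traveling a fixed distance during one transition has negligible probability. This proves Assumption 3.1.

For Assumption 3.2, unfold the reflections and rescale by $\varepsilon$ about the starting point. With $s=h/\varepsilon$ and $n=\lceil1/s\rceil$, we obtain
$$Y_{t+1}=Y_t+sb_t+\sqrt{2s}\,Z_t',\qquad Y_0=0,$$
where $b_t$ is adapted and bounded. The density of $Y_n$ at $y$ is the $\mathcal N(0,2nsI)$ density times $\mathbb E e^{\ell}$, where
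$$\ell=\sum_{t<n}\Big(\tfrac12\langle b_t,Y_{t+1}-Y_t\rangle-\tfrac s4|b_t|^2\Big)$$
and the expectation is over the driftless Gaussian bridge from $0$ to $y$.

The increments of this bridge have conditional mean $(y-Y_t)/(n-t)$ and covariance at most $2sI$. So $\ell$ is a martingale with conditionally Gaussian increments of bounded total variance, plus a remainder of size at most $\bar b^2+\bar b(|y|+Q)$. Here
$$\bar b=\max_t|b_t|,\qquad Q=\sum_{t<n}\frac{|Y_t-ty/n|}{n-t}.$$
The sub-Gaussian norm of $Q$ is at most $C\sum_{t<n}\sqrt{s/(n-t)}\le C'$.

The Cauchy–Schwarz inequality gives $\mathbb Ee^\ell\le e^{C(1+|y|)}$. Summing over the preimages under the folding gives the upper bound in Assumption 3.2. For $|y|\le1$, Jensen's inequality gives $\mathbb Ee^\ell\ge c_R$, because $\bar b$ is bounded in terms of the local constant $R$ outside an event of vanishing probability. This is the lower bound. An invariant law exists because the chain is Feller on a compact space, or by Doeblin's condition when there is no memory.

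Finally, compare two initial memories along the same path. At time $t$ they differ by $O((1-\gamma)^t)$. Hölder continuity gives $\sum_t|v_t-v_t'|^2=O(1/\gamma)$. The log-likelihood ratio of the two sequences of proposals is a martingale with conditionally Gaussian increments, plus half its total variance. That variance is $O(h/(\gamma\varepsilon))=o(1/\varepsilon)$. By the Gaussian tail bound, the log-likelihood ratio exceeds $\eta/\varepsilon$ with negligible probability. This proves (2) with $\lambda=0$. □
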